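# Pulsed control of gene expression: Sharp limits on time-averaged protein variance under saturated transcription

Claude

*Autonomous unpublished manuscript*

**Abstract.** Integral control of transcription and mRNA degradation steers the protein mean and variance of a two-stage gene expression circuit to an equilibrium. When transcription is bounded, the equilibrium variance has a floor above the Poisson level. This paper determines how far below that floor one can go with arbitrary deterministic inputs that eventually degrade every transcript and keep the mean bounded with a prescribed time average. When the degradation rate may take any nonnegative value, the infimum of the time-averaged variance is obtained in closed form as a function of the tolerance on the mean. It equals the equilibrium floor at zero tolerance and is otherwise approached by periodic degradation pulses. Less than one third of the variance in excess of the Poisson level can be removed, and this fraction is sharp. In time-averaged mean-square error, pulses still beat every equilibrium, but no admissible input gains more than an absolute constant times $(k_p/\gamma_p)^2$, where $k_p$ and $\gamma_p$ are the translation and protein degradation rates. The exact limit of the best gain is found when the mean and the transcription bound grow in proportion.

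**Keywords.** Stochastic gene expression; moment control; input saturation; optimal periodic control.

## I. Introduction

Gene expression in a cell population can be regulated by a computer that measures the population and sends the same signal to every cell [3]. Briat and Khammash [1] showed that a PI controller acting on transcription and mRNA degradation can locally regulate both the protein mean $\mu$ and the protein variance. They identified the equilibrium variances as the interval $(\mu,(1+k_p/\gamma_p)\mu)$ and observed that its lower end, the Poisson level, does not depend on the controller.

Approaching the Poisson level, however, takes unbounded transcription. Under saturation, which the same authors added in [2], the least equilibrium variance lies strictly above it. This second floor comes from an equilibrium calculation, so it need not bind a controller that does not settle. Reachable sets of mean and variance have been bounded for a single input in [4] and approximated numerically in [5], [6]. These sets describe what can be reached at one instant, rather than what can be sustained.

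There are reasons to expect a gain from not settling. Narrowing the distribution of mRNA lifetimes reduces protein fluctuations, as is known for multistep decay [7], [8]. Time-varying signals can also reduce noise in models with promoter switching [9] or cell division [10]. None of these mechanisms is present in the circuit of [1]. Pulses of degradation can nevertheless narrow the lifetime distribution from outside the cell, at the price of a ripple in the mean.

This trade-off is solved here for deterministic inputs with bounded transcription, an unconstrained nonnegative degradation rate and a prescribed average mean. The precise class is defined in Section II. The infimum of the time-averaged variance is found for every tolerance on the mean and all parameter values (Theorem 6). The best equilibrium is optimal if the mean must converge, and it is suboptimal under any positive tolerance.

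The ripple is then charged as noise, through the time-averaged mean-square error. The best equilibrium is still suboptimal, even under bounds on degradation, as long as these bounds are inactive at that equilibrium (Proposition 9). The possible gain is bounded independently of the mean and of the transcription bound. When these two grow in proportion, it tends to
$$\frac54\left(\frac{k_p}{\gamma_p}\right)^2\left(\frac{\gamma_*}{\gamma_*+\gamma_p}\right)^4,$$
where $\gamma_*$ is the mRNA degradation rate at the best equilibrium (Theorem 12). The lower bounds do not assume that the inputs are periodic.

*Outline:* Section II states the problem and reduces it to the choice of one scalar function. Section III treats the variance and Section IV the mean-square error. Numerical values are given in Section V.

*Notations:* Expectation is written $\mathbf E$, and $z_+=\max\{z,0\}$. Differential relations hold almost everywhere. The function $s(a):=a\coth a-1$ increases from $0$ to $\infty$ on $a>0$. It satisfies $s(a)<a^2/3$ and $s(a)=a^2/3-a^4/45+O(a^6)$ as $a\to0$.

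## II. Problem Statement

### A. General framework

mRNA is transcribed at rate $u_1(t)$. Each transcript is degraded at rate $u_2(t)$ and translated at rate $k_p>0$, and each protein is degraded at rate $\gamma_p>0$. Let $X_1$ and $X_2$ be the mRNA and protein counts. Their means $x_1,x_2$, variances $x_3,x_5$ and covariance $x_4$ obey [1]
$$
\begin{aligned}
\dot x_1&=u_1-u_2x_1,\\
\dot x_2&=k_px_1-\gamma_px_2,\\
\dot x_3&=u_1+u_2x_1-2u_2x_3,\\
\dot x_4&=k_px_3-(\gamma_p+u_2)x_4,\\
\dot x_5&=k_px_1+\gamma_px_2+2k_px_4-2\gamma_px_5.
\end{aligned}\tag{1}
$$
The initial distribution is arbitrary, with finite second moments.

Fix a set-point $\mu>0$ and a transcription bound $\bar u_1>0$. A deterministic measurable input $u=(u_1,u_2)$ is *admissible* if

- **(A1)** $0\le u_1\le\bar u_1$;
- **(A2)** $u_2\ge0$ is locally integrable and $\int_0^\infty u_2\,dt=\infty$;
- **(A3)** $x_2$ is bounded and $T^{-1}\int_0^Tx_2\,dt\to\mu$.

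A deterministic controller fed by the moments generates deterministic inputs, whatever its structure. Feedback from individual cells or from finite samples is not covered. Condition (A2) says that every transcript is eventually degraded, which rules out freezing a specially prepared mRNA pool. The limit in (A3) holds whenever the integral of the tracking error stays bounded.

Performance is measured by the variance, the mean-square error and the deviation of the mean:
$$
\begin{aligned}
V(u)&:=\liminf_{T\to\infty}\frac1T\int_0^Tx_5\,dt,\\
J(u)&:=\liminf_{T\to\infty}\frac1T\int_0^T\mathbf E[(X_2-\mu)^2]\,dt,\\
D(u)&:=\limsup_{t\to\infty}|x_2(t)-\mu|.
\end{aligned}
$$
Note that $\mathbf E[(X_2-\mu)^2]=x_5+(x_2-\mu)^2$. The following constants are used throughout:
$$
b:=\frac{k_p}{\gamma_p},\quad \beta:=\frac{k_p\bar u_1}{\gamma_p^2},\quad \ell:=\frac\mu\beta,\quad \gamma_*:=\frac{\gamma_p}{\ell},\quad \rho:=\frac1{1+\ell}=\frac{\gamma_*}{\gamma_*+\gamma_p}.
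$$

An equilibrium with positive inputs and mean $\mu$ has $u_1=\mu u_2/b$ and variance $\mu+k_p\mu/(\gamma_p+u_2)$. This gives the benchmark for any PI loop that settles at such an equilibrium.

**Property 1.** Among constant admissible inputs, the least equilibrium variance is attained at $u=(\bar u_1,\gamma_*)$ and equals
$$\sigma_e^2:=\mu+b\mu\frac{\ell}{1+\ell}.\tag{2}$$

Thus $\ell$ is the ratio of the mRNA lifetime to the protein lifetime at the best equilibrium.

### B. Reduction to mRNA profiles

From now on, time is measured in units of $1/\gamma_p$ unless stated otherwise. A *profile* is a bounded, positive, locally absolutely continuous function $m$ on $[0,\infty)$ with $\dot m\le1$ and time average $\ell$. Given a profile, put
$$\kappa:=1-\dot m\ge0,\qquad g:=\kappa/m,$$
and define $y$ and $n$ by $y(0)=n(0)=0$ and
$$\dot m=1-gm,\qquad \dot y=m-y,\qquad \dot n=1-(1+g)n.\tag{3}$$
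Since $\frac{d}{dt}(m-n)=m-(1+g)(m-n)$, we have $0\le n\le\min\{1,m\}$.

**Lemma 2.** For every admissible input there is a profile such that, after a shift of the time origin, $x_2=\beta y+o(1)$ and
$$\frac1T\int_0^Tx_5\,dt\ \ge\ \mu+b\beta\left(\ell-\frac1T\int_0^Tn\,dt\right)+o(1).\tag{4}$$
Conversely, for every profile the input $u=(\bar u_1,\gamma_pg)$ is admissible, $x_2=\beta y+o(1)$, and equality holds in (4). △

*Proof.* Set $\alpha=u_1/\bar u_1$, $g_0=u_2/\gamma_p$ and
$$m=\frac{\gamma_px_1}{\bar u_1},\quad d=\frac{\gamma_p(x_3-x_1)}{\bar u_1},\quad c=\frac{x_4}\beta,\quad w=\frac{x_5-x_2}{b\beta}.$$
By (1), $x_2/\beta$ solves the same equation as $y$, and
$$\dot m=\alpha-g_0m,\quad \dot d=-2g_0d,\quad \dot c=m+d-(1+g_0)c,\quad \dot w=2c-2w.\tag{5}$$
In particular $\dot m\le1$, and $d\to0$ by (A2).

For $t\ge1$ we have $m\ge m(t)-1$ on $[t-1,t]$, so $x_2(t)/\beta\ge(1-e^{-1})(m(t)-1)$. By (A3), $m$ is therefore bounded, and its time average is $\ell$. It is positive at some time and stays positive afterwards. Taking that time as the origin makes $m$ a profile, with $g=g_0+(1-\alpha)/m\ge g_0$.

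The function $\hat c=m-n\ge0$ satisfies
$$\frac d{dt}(c-\hat c)=-(1+g_0)(c-\hat c)+d+(g-g_0)\hat c.$$
Hence $c\ge\hat c+o(1)$, with equality if $\alpha\equiv1$. The bounded functions $w$ and $c$ have the same averages up to $o(1)$, and $x_5=x_2+b\beta w$. This gives (4).

For the converse, $\int_0^T\kappa\,dt=T+O(1)$ and $m$ is bounded, so $\int_0^\infty g\,dt=\infty$. The difference between $\gamma_px_1/\bar u_1$ and the profile decays as $\exp(-\int_0^tg)$. The computation above then applies with $\alpha\equiv1$. ∎

We write $\langle h\rangle$ for the limit of $T_k^{-1}\int_0^{T_k}h\,dt$ along a sequence $T_k\to\infty$. To bound $V$ or $J$ from below, we start from a sequence realizing the limit inferior and pass to a subsequence along which the finitely many averages in use converge. This is possible because each integrand is at most a constant times $1+\kappa$ in absolute value.

The derivative of a bounded function has average zero. Applying this to a primitive of $F$, evaluated at $m$, gives
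$$\langle\kappa F(m)\rangle=\langle F(m)\rangle\quad\text{for every continuous }F.\tag{6}$$
Define the *gain* and the *ripple* of a profile by
$$G:=\langle n\rangle-\rho\ell,\qquad R:=\langle(y-\ell)^2\rangle.$$
Lemma 2 then reads
$$V\ge\sigma_e^2-b\beta G,\qquad J\ge\sigma_e^2-b\beta G+\beta^2R.\tag{7}$$
Both are equalities for periodic profiles driven by $u=(\bar u_1,\gamma_pg)$.

## III. Variance Control

By (7), minimizing the variance amounts to maximizing $\langle n\rangle$. Two upper bounds are derived first. A single family of periodic inputs is then shown to approach the smaller of them.

### A. Fundamental limitations

The first bound shows that any reduction of variance requires an overshoot of the mean.

**Lemma 3.** For any profile and any $p>0$, the function $\eta_p:=(1+p)n-m+y-p$ satisfies
$$\dot\eta_p=-(1+g)\eta_p-g\,(p-y).\tag{8}$$
If $\limsup_{t\to\infty}y\le p$, then $\langle n\rangle\le p/(1+p)$. △

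*Proof.* By (3),
$$\dot\eta_p=p-y-(1+g)\big[(1+p)n-m\big].$$
The bracket equals $\eta_p+p-y$, which gives (8).

Let $p'>p$. Eventually $y\le p'$, so $\dot\eta_{p'}\le-(1+g)\eta_{p'}$ and $\limsup\eta_{p'}\le0$. Since $\langle m-y\rangle=0$, it follows that $(1+p')\langle n\rangle-p'=\langle\eta_{p'}\rangle\le0$. Let $p'\downarrow p$. ∎

The second bound holds whatever the overshoot. It is related to the classical fact that evenly spaced renewals minimize the mean age at a given renewal rate.

**Lemma 4.** Every profile satisfies
$$\langle n\rangle\le1-\frac{1-e^{-2\ell}}{2\ell}=\frac{\ell+s(\ell)}{1+\ell+s(\ell)}.\tag{9}$$
△

*Proof.* The function
$$q(a):=1-\frac{1-e^{-a}}a=\int_0^1(1-e^{-ar})\,dr$$
is increasing and concave. Let $q_0+q_1a$, with $q_1>0$, be its tangent at $a=2\ell$. Then $\Psi(a):=a\,(q_0+q_1a-q(a))$ satisfies
$$\Psi\ge0,\qquad\Psi(0)=0,\qquad\Psi'(0)=q_0,\qquad\Psi''(a)=2q_1-e^{-a}.$$

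Let $N(t,a):=\exp(-\int_{t-a}^tg)$ for $0\le a\le t$. By (3),
$$m(t)\ge\int_0^tN(t,a)\,da,\qquad n(t)=\int_0^te^{-a}N(t,a)\,da.$$
Define
$$S(t):=\int_0^t\Psi'(a)N(t,a)\,da=\int_0^t\Psi'(t-r)\,e^{-\int_r^tg}\,dr.$$
Since $N$ is nonincreasing in $a$, integrating the first expression by parts shows that $S\ge0$. Differentiating the second gives
$$\dot S=q_0+\int_0^t\Psi''(a)N(t,a)\,da-gS\le q_0+2q_1m-n.$$
As $S(0)=0$, integration yields $\langle n\rangle\le q_0+2q_1\ell=q(2\ell)$. The equality in (9) follows from $1+\ell+s(\ell)=2\ell/(1-e^{-2\ell})$. ∎

### B. Pulsed degradation and the exact trade-off

The last term of (8) vanishes if mRNA is degraded only when the protein mean is at its peak. This suggests keeping transcription saturated and removing a fixed fraction of the mRNA at regular intervals.

**Lemma 5.** Let $0<a<\ell$ and $p=\ell+s(a)$. There are profiles $m_\varepsilon$ of period $2a$, each with bounded $g$, such that as $\varepsilon\to0$,
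$$\limsup_{t\to\infty}|y-\ell|\to s(a),\qquad\langle n\rangle\to\frac p{1+p},\qquad R\to\frac{a^2}3-s(a).$$
△

*Proof.* Let $m_\varepsilon(t)=\ell+t$ for $|t|\le a-\varepsilon$. Let it return linearly to $\ell-a+\varepsilon$ on $[a-\varepsilon,a+\varepsilon]$, and extend it periodically. This is a profile. Its rate $g$ is bounded and vanishes outside the return intervals.

The solution $y$ converges to a periodic solution $y_\varepsilon$. As $\varepsilon\to0$, $m_\varepsilon$ converges in $L^1(-a,a)$ to $m_0(t)=\ell+t$. Hence $y_\varepsilon$ converges uniformly to the continuous periodic function given by
$$y_0(t)=\ell+t-1+\frac a{\sinh a}e^{-t},\qquad|t|\le a.$$

On this interval $y_0$ is convex. Its maximum is $y_0(\pm a)=p$ and its minimum is $\ell-h(a)$, where $h(a)=\log(\sinh a/a)$. The function $h$ is convex with $h(0)=0$, so $h(a)\le ah'(a)=s(a)$. This proves the first limit.

Let $\omega_\varepsilon$ be the maximum of $|p-y_\varepsilon|$ on the return intervals, so that $\omega_\varepsilon\to0$. By (8), $\limsup_t|\eta_p|\le\omega_\varepsilon$. Since $\langle\eta_p\rangle=(1+p)\langle n\rangle-p$, the second limit follows.

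Finally, $m_0-\ell=(y_0-\ell)+\dot y_0$, and the two summands are orthogonal over a period. Direct integration gives $\langle(m_0-\ell)^2\rangle=a^2/3$ and $\langle\dot y_0^2\rangle=s(a)$, which proves the third limit. ∎

In the limit $\varepsilon\to0$, each pulse removes the fraction $2a/(\ell+a)$ of the transcripts. The main result of this section follows.

**Theorem 6.** Let $k_p,\gamma_p,\bar u_1,\mu>0$ and $\delta\in[0,\infty]$, and put $\hat\delta:=\min\{\delta,\beta s(\ell)\}$. Over the inputs satisfying (A1)–(A3),
$$\inf_{D(u)\le\delta}V(u)=\sigma_e^2-\frac{b\beta^2\,\hat\delta}{(\beta+\mu)(\beta+\mu+\hat\delta)}.\tag{10}$$
The infimum is approached by inputs with $u_1\equiv\bar u_1$ and $u_2$ periodic. △

*Proof.* Put $p=\ell+\hat\delta/\beta$. If $D(u)\le\delta$, Lemmas 3 and 4 give $\langle n\rangle\le p/(1+p)$, that is,
$$G\le\frac{\hat\delta/\beta}{(1+\ell)(1+\ell+\hat\delta/\beta)}.$$
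Together with (7), this is the lower bound.

For $\delta=0$, the bound is attained by the input of Property 1. For $\delta>0$, choose $a>0$ with $\beta s(a)<\hat\delta$, so that $a<\ell$. The profiles of Lemma 5 then satisfy $D\le\delta$ for small $\varepsilon$. Let $\varepsilon\to0$ and then $\beta s(a)\uparrow\hat\delta$. ∎

The largest fraction of the excess variance $\sigma_e^2-\mu$ that can be removed is therefore
$$\frac{\sigma_e^2-\inf V}{\sigma_e^2-\mu}=\frac{s(\ell)}{\ell^2(1+\ell+s(\ell))}<\frac13.\tag{11}$$
It tends to $1/3$ as $\ell\to0$, that is, for short-lived mRNA. The constant has a simple interpretation. Complete periodic removal makes the transcript lifetimes uniform instead of exponential, which at equal mean multiplies their second moment by $2/3$.

### C. Average transcription budget

The need for overshoot is caused by the saturation. It disappears if only the average transcription rate is limited, although the best equilibrium is then the same.

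**Proposition 7.** Replace (A1) by the condition that $u_1\ge0$ is locally integrable and $\limsup_TT^{-1}\int_0^Tu_1\,dt\le\bar u_1$. Then, for every $\delta>0$,
$$\inf_{D(u)\le\delta}V(u)=\mu+b\beta\,(\ell-1+e^{-\ell}).\tag{12}$$
△

*Proof.* Use the variables of (5), with the time origin chosen so that $m>0$. In this proof, define $n$ by $\dot n=\alpha-(1+g_0)n$ and $n(0)=0$. As in Lemma 2, $0\le n\le m$, $c=m-n+o(1)$ and $\langle m\rangle=\ell$. The function $w$ is bounded because $|c|\le m+o(1)$ and $x_2$ is bounded. Hence $V=\mu+b\beta(\ell-\langle n\rangle)$.

The ratio $z=n/m$ satisfies $m\dot z=\alpha(1-z)-n$. Put $z_0=e^{-\ell}$ and
$$H(z):=\begin{cases}z-z_0-z_0\log(z/z_0),&z\ge z_0,\\0,&z<z_0.\end{cases}$$
This function is nonnegative, convex and $C^1$, so $H(z)+(1-z)H'(z)\le H(1)$. Also $nH'(z)=(n-z_0m)_+$. Therefore
$$\frac d{dt}\big[mH(z)\big]\le\alpha H(1)-(n-z_0m).$$
Integration gives $\langle n\rangle\le H(1)+z_0\ell=1-e^{-\ell}$.

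To approach this value, let $m$ have period $L$ and three phases:

1. it falls linearly from $L$ to $\varepsilon$ in time $\varepsilon$, with $\alpha=0$;
2. it rises linearly back to $L$ in time $\varepsilon$, with $g_0=0$;
3. it stays at $L$, with $\alpha=g_0=0$.

For small $\varepsilon$, some $L\in(\ell,\ell+\varepsilon)$ makes its average $L-\varepsilon(L-\varepsilon)/L$ equal to $\ell$. The budget holds since $\langle\alpha\rangle=1-\varepsilon/L$. The third phase starts with $n\ge(L-\varepsilon)e^{-\varepsilon}$, and $\dot n=-n$ during it. Hence $\langle n\rangle\to1-e^{-\ell}$ as $\varepsilon\to0$. Finally, $m-\ell\to0$ in $L^1$ over a period, so $D\to0$. ∎

The limiting input gives all transcripts the same lifetime, so it imitates externally the ideal limit of multistep decay [7]. As $\ell\to0$, it removes one half of the excess variance.

### D. Concluding remarks

For fixed $b$ and $\ell$, the largest reduction in (10) is of order $\mu$. It requires a ripple of amplitude of order $\mu$, which adds a term of order $\mu^2$ to the mean-square error. The next section determines what remains of the gain once this term is counted.

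## IV. Mean-Square Error Control

The quantity of interest is now
$$\Delta:=\sigma_e^2-\inf_uJ(u),$$
where the infimum is over the inputs satisfying (A1)–(A3). Small oscillations are examined first, and arbitrary inputs afterwards.

### A. Preliminaries

Given a profile, put
$$\tilde m=m-\ell,\quad\tilde y=y-\ell,\quad v=\dot y,\quad\psi=(1+\ell)n-m,\quad\theta=\psi/m\in[-1,\ell].$$
Then $\langle\psi\rangle=G/\rho$. Since $\tilde m=v+\tilde y$ and $\langle v\tilde y\rangle=0$,
$$\langle\tilde m^2\rangle=\langle v^2\rangle+R.\tag{13}$$
Moreover $\eta_\ell=\psi+\tilde y$, and (3) gives
$$\dot\psi=-\psi-\kappa\theta-\tilde m,\qquad\dot\eta_\ell=-\eta_\ell-\kappa\theta.\tag{14}$$

**Lemma 8.** Every profile satisfies
$$G=\rho^2\big(\langle\tilde m^2\rangle+\langle\psi\tilde m\rangle+2\langle\kappa\theta\tilde m\rangle\big)\tag{15}$$
and
$$\langle\psi\tilde m\rangle\le0,\qquad\langle\kappa\theta^2\rangle\le\langle\tilde m^2\rangle,\qquad\langle\kappa m\theta^2\rangle\le-\langle\kappa\theta\tilde y\rangle.\tag{16}$$
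△

*Proof.* Averaging the first equation of (14) gives $\langle\kappa\theta\rangle=-\langle\psi\rangle$. Using $\kappa\psi=\kappa\theta(\ell+\tilde m)$, we find
$$\frac d{dt}(\psi\tilde m)=\psi-\ell\kappa\theta-\tilde m^2-\psi\tilde m-2\kappa\theta\tilde m.$$
Its average is zero, which gives (15). The three inequalities follow, in order, by averaging
$$
\begin{aligned}
\frac d{dt}\frac{\psi^2}2&=-\psi^2-\kappa m\theta^2-\psi\tilde m,\\
\frac d{dt}(m\theta^2)&=\tilde m^2-\kappa\theta^2-(\theta+\tilde m)^2-2m\theta^2,\\
\frac d{dt}\frac{\eta_\ell^2}2&=-\eta_\ell^2-\kappa m\theta^2-\kappa\theta\tilde y.
\end{aligned}
$$
∎

### B. Local improvement under bounded degradation

Large pulses are not needed to beat the best equilibrium. The second part of the next result uses a small sinusoidal perturbation, in the manner of the frequency test of periodic control [11].

**Proposition 9.** Impose, in addition to (A1)–(A3), the bounds $\underline u_2\le u_2\le\bar u_2$, where $0\le\underline u_2<\min\{\gamma_*,\bar u_2\}$.

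(a) If $\bar u_2\le\gamma_*$, the equilibrium with $u_2=\bar u_2$ minimizes both $V$ and $J$.

(b) If $\bar u_2>\gamma_*$, some smooth periodic input within the bounds has $V\le J<\sigma_e^2$. △

*Proof.* (a) In (5) we have $c=c_0+o(1)$, where $c_0\ge0$ solves $\dot c_0=m-(1+g_0)c_0$ with $c_0(0)=0$. Averaging gives $\langle c_0\rangle\ge\ell/(1+\bar u_2/\gamma_p)$. Hence
$$J\ge V\ge\mu+\frac{k_p\mu}{\gamma_p+\bar u_2}.$$
The stated equilibrium attains this value, and it satisfies (A1) because $\bar u_2\le\gamma_*$.

(b) Take $m=\ell+\varepsilon\cos\omega t$ with $\omega$ fixed. Then $\gamma_pg=\gamma_*+O(\varepsilon)$, so the bounds hold for small $\varepsilon$. Put $\lambda=1+1/\ell$. The periodic solution of $\dot\psi=-(1+g)\psi-\tilde m$ differs by $O(\varepsilon^2)$ from that of $\dot\psi=-\lambda\psi-\tilde m$, so
$$\langle\psi\tilde m\rangle=-\frac{\varepsilon^2\lambda}{2(\omega^2+\lambda^2)}+O(\varepsilon^3).$$
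We also have $\kappa\theta=g\psi$ and $R=\varepsilon^2/(2+2\omega^2)$. Equations (7) and (15) then give
$$\sigma_e^2-J=\frac{\varepsilon^2}2\left[b\beta\rho^2\,\frac{\omega^2-\lambda(\lambda-1)}{\omega^2+\lambda^2}-\frac{\beta^2}{1+\omega^2}\right]+O(\varepsilon^3).$$
The bracket is positive for large $\omega$. Fix such an $\omega$ and take $\varepsilon$ small. ∎

### C. Fundamental limitations

Fast oscillations of the mRNA level lower the variance and cause little ripple. Their amplitude is limited, however, by the constraint $\dot m\le1$. The next lemma quantifies this. It is an interpolation inequality with a one-sided bound on the highest derivative, a type studied for the supremum norm by Hörmander [12].

**Lemma 10.** Every profile satisfies
$$\langle v^2\rangle\le\sqrt{5R}+8R^{3/4}+34R,\qquad\langle\min\{v^2,v^4\}\rangle\le76R.\tag{17}$$
△

*Proof.* Call a bounded open interval $I$ an *arc* if $v\ne0$ on $I$ and $v=0$ at both endpoints. On an arc $\tilde y$ is monotone, so we may write $\tilde y=A+r^2/2$, where $A$ is its minimum and $r$ ranges over an interval $[0,a]$.

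We have $\dot v=\dot m-v\le1+|v|$. Follow the arc from the endpoint where $r=0$, reversing time if $v<0$. In this direction $\tilde y$ grows at rate $|v|$, and the derivative of $|v|$ is at most $1+|v|$. Hence
$$|v|-\log(1+|v|)\le r^2/2.$$
The left side increases with $|v|$, and $\log(1+r+r^2/2)\le r$. It follows that
$$|v|\le r+r^2/2\le Lr,\qquad L:=1+a/2.$$
Since $|dt|=r\,dr/|v|$, we obtain
$$P_I:=\int_Iv^2dt\le\frac{La^3}3,\qquad T_I:=|I|\ge\frac aL,$$
$$R_I:=\int_I\tilde y^2dt\ge\frac1L\int_0^a\Big(A+\frac{r^2}2\Big)^2dr\ge\frac{a^5}{45L}.$$
The last step minimizes over $A$, the minimum being at $A=-a^2/6$. In particular, $P_I\le15L^2R_I/a^2$.

If $a>1$, this gives $P_I\le34R_I$. If $a\le1$, it gives
$$\int_Iv^4dt\le L^2a^2P_I\le15L^4R_I\le76R_I.$$
In the latter case we also have $L^2-1\le5a/4$, so
$$P_I\le\frac{a^3}{3L}+\frac{5a^4}{12L}\le\sqrt{5T_IR_I}+8\,T_I^{1/4}R_I^{3/4}.$$

Sum these estimates over the arcs contained in $[0,T]$ and apply Hölder's inequality. The rest of $[0,T]$ consists of points where $v=0$ and of at most two intervals on which $y$ is monotone. Each such interval contributes at most $\sup|v|\cdot\sup y$ to $\int v^2dt$. Dividing by $T$ and passing to the limit gives (17). ∎

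The gain can now be bounded in terms of the ripple.

**Lemma 11.** Every profile satisfies $G\le30\sqrt R$. Moreover, there is a constant $C_\ell$ depending only on $\ell$ such that
$$G\le\rho^2\sqrt{5R}+C_\ell R^{3/4}\qquad\text{whenever }R\le1.\tag{18}$$
△

*Proof.* By (6), $\langle\kappa\tilde m^2\rangle=\langle\tilde m^2\rangle$. Lemma 8 and the Cauchy–Schwarz inequality therefore give
$$G\le\rho^2\Big(\langle\tilde m^2\rangle+2\sqrt{\langle\kappa\theta^2\rangle\langle\tilde m^2\rangle}\Big)\le3\langle\tilde m^2\rangle.\tag{19}$$
Using (13), (17) and $2R^{3/4}\le\sqrt R+R$, we get $G\le19\sqrt R+117R$. Also $G\le1$, because $n\le1$. Hence
$$G\le19\sqrt R+\min\{1,117R\}\le(19+\sqrt{117})\sqrt R\le30\sqrt R.$$

To prove (18), we show that $\langle\kappa\theta^2\rangle\le CR$. Here and below, $C$ denotes constants depending only on $\ell$. Put $\Theta=\max\{1,\ell\}$ and
$$F_0(m):=(\ell/2-m)_+,\qquad F_1(z):=\max_{|\vartheta|\le\Theta}\big(\vartheta z-\ell\vartheta^2/4\big).$$
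The function $F_1$ is $C^1$, with $0\le F_1(z)\le z^2/\ell$ and $|F_1'(z)|=\min\{2|z|/\ell,\Theta\}$. Since $|\theta|\le\Theta$,
$$\frac\ell2\theta^2\le m\theta^2+\Theta^2F_0(m),\qquad-\theta\tilde y\le\frac\ell4\theta^2+F_1(\tilde y).$$
Multiply both inequalities by $\kappa$ and average. Equation (6) and the last inequality of (16) yield
$$\frac\ell4\langle\kappa\theta^2\rangle\le\Theta^2\langle F_0(m)\rangle+\langle\kappa F_1(\tilde y)\rangle.\tag{20}$$

Next, average the derivative of $\tilde mF_1(\tilde y)$. The term $\tilde yF_1'(\tilde y)v$ is itself the derivative of a bounded function, so
$$\langle\kappa F_1(\tilde y)\rangle=\langle F_1(\tilde y)\rangle+\langle F_1'(\tilde y)v^2\rangle.\tag{21}$$

Let $Q:=\tilde y^2+\min\{v^2,v^4\}$, so that $\langle Q\rangle\le77R$ by (17). Each of the three integrands that remain is at most $CQ$:

- $F_0(m)$ is bounded, and it vanishes unless $|v|>\ell/4$ or $|\tilde y|>\ell/4$.
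- $F_1(\tilde y)\le\tilde y^2/\ell$.
- $|F_1'(\tilde y)|v^2$ is at most $(\tilde y^2+v^4)/\ell$ if $|v|\le1$, and at most $\Theta v^2$ otherwise.

Thus (20) and (21) give $\langle\kappa\theta^2\rangle\le CR$. For $R\le1$, (13) and (17) give $\langle\tilde m^2\rangle\le\sqrt{5R}+43R^{3/4}$. Substituting both bounds in the first inequality of (19) proves (18). ∎

### D. The best possible gain

**Theorem 12.** Consider the inputs satisfying (A1)–(A3).

(a) For all $k_p,\gamma_p,\bar u_1,\mu>0$, we have $0<\Delta_0\le\Delta\le225\,b^2$, where
$$\Delta_0:=\max_{0<a\le\ell}\left[\frac{b\beta\,s(a)}{(1+\ell)(1+\ell+s(a))}-\beta^2\Big(\frac{a^2}3-s(a)\Big)\right].\tag{22}$$

(b) Let $\mu\to\infty$ with $k_p$, $\gamma_p$ and $\bar u_1/\mu$ fixed. Then
$$\Delta=\frac54\,b^2\rho^4+O(\mu^{-1/2}).\tag{23}$$
The limit is achieved with $u_1\equiv\bar u_1$ and sufficiently short degradation pulses whose period, in the original time units, is $\rho\sqrt{30/(\gamma_p\bar u_1)}$. △

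*Proof.* By Lemma 5 and (7), the bracket in (22) is a limit of values of $\sigma_e^2-J$ for each $a<\ell$. By continuity, $\Delta\ge\Delta_0$. For fixed $b$ and $\ell$ and small $a$, the bracket equals
$$\frac{b\beta\rho^2a^2}3-\frac{\beta^2a^4}{45}+O(\beta a^4+\beta^2a^6).\tag{24}$$
This is positive when $a$ is small enough, so $\Delta_0>0$.

For an arbitrary admissible input, put $Z=\beta\sqrt R$. By (7) and Lemma 11,
$$\sigma_e^2-J\le30bZ-Z^2\le225b^2,\tag{25}$$
which completes the proof of (a).

In (b), the constants $b$ and $\ell$ are fixed and $\beta=\mu/\ell\to\infty$. Choose $a^2=15b\rho^2/(2\beta)$, so that $a<\ell$ for large $\mu$. Then (24) gives $\Delta\ge\frac54b^2\rho^4-O(1/\mu)$, and $2a/\gamma_p$ is the stated period.

Conversely, by (25) any input with $J<\sigma_e^2$ has $Z<30b$. Hence $R\le1$ once $\beta\ge30b$, and (18) yields
$$\sigma_e^2-J\le\sqrt5\,b\rho^2Z-Z^2+C_\ell\,b\,(30b)^{3/2}\beta^{-1/2}\le\frac54b^2\rho^4+O(\mu^{-1/2}).$$
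The error term does not depend on the input, which proves (23). ∎

The constant $225$ has not been optimized.

## V. Examples

We take the rates $\gamma_p=0.0066$ and $k_p=0.06$ used in [1], and choose $\bar u_1$ so that $\gamma_*=0.03$. Then $b\approx9.09$ and $\ell=0.22$. The degradation rate is unconstrained, and all values are computed from the formulas above.

### A. Variance control

The best equilibrium has Fano factor $\sigma_e^2/\mu\approx2.64$. Theorem 6 gives the following values.

| Tolerance $\delta/\mu$ | 0 | 1% | 3% | 5% | $\ge7.31\%$ |
|---|---|---|---|---|---|
| $\inf V/\mu$ | 2.64 | 2.58 | 2.46 | 2.34 | 2.20 |

The last column corresponds to removing all the mRNA every $66.7$ time units, which eliminates 27% of the excess variance. Under the average budget of Proposition 7, the value is $1.93$ for every positive tolerance.

### B. Mean-square error control

For $\mu=100$, the best equilibrium has $J\approx263.9$. Theorem 6, together with $J\ge V$, and Theorem 12(a) place $\inf J$ between $219.8$ and $230.6$.

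For $\mu=1000$, the period in Theorem 12(b) is $30.4$ time units, and each pulse removes 63% of the mRNA. In the limit of short pulses the gain is $46.4$, close to the limiting value $\frac54b^2\rho^4\approx46.6$.

## VI. Conclusion

Under saturated transcription, the best equilibrium available to the PI controllers of [1], [2] has the least time-averaged variance among all admissible inputs that make the mean converge. With any positive tolerance it can be improved, by exactly the amount given in (10). In mean-square error the improvement is positive but at most of order $(k_p/\gamma_p)^2$, with the sharp asymptotic value (23).

The lower bounds on $V$ and $J$ remain valid when the degradation rate is also constrained, but they are proved sharp only without such constraints. It remains open whether $\Delta=\Delta_0$ at every finite $\mu$. The pulses used here are open-loop and depend on the model parameters, so combining them with robust integral feedback is a natural next step.
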